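# Regular Expressions Are NP-hard to Learn

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove that regular expressions over a binary alphabet are polynomial-time PAC-learnable by regular expressions if and only if **RP** = **NP**. Hardness was previously known under cryptographic or average-case assumptions. Our targets are unions of a constant number of regular patterns, each of which only demands a fixed subsequence. The learner may output a regular expression of any polynomial size. It may also output a finite union of regular elementary formal systems with any polynomial number of clauses and variables, provided that the number of predicate symbols in each system is at most $poly(n,s)\,\varepsilon^{-\gamma}$ for some $\gamma<1$. For unrestricted context-free grammars we exclude Occam fittings with exponent below $2/3$. In particular, the minimum consistent grammar cannot be approximated within any polynomial unless **RP** = **NP**. The main tool is a lemma showing that small regular expressions cannot verify checksums, however ambiguous they are.

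**Keywords:** Regular Expression, Regular Pattern, Elementary Formal System (EFS), Polynomial-time PAC-learning, Occam Fitting, **NP**-hardness.

## §1 Introduction

A regular pattern is a word of constants and pairwise distinct variables. Definite clauses with such patterns in their heads form a regular elementary formal system (regular EFS).[6] For example,

$$\Gamma=\{\,p(x_101x_2),\quad p(0x_11)\leftarrow p(x_1)\,\}$$

defines the least solution of $X=\Sigma^+01\Sigma^+\cup 0X1$. In general, a regular EFS is a system of such equations, with one unknown for each predicate symbol and a regular expression on each right-hand side.

Miyano, Shinohara and Shinohara[17] looked for the most general classes of EFSs that are PAC-learnable in polynomial time. They succeeded with hereditary EFSs of bounded shape and with finite unions of them. They also showed that consistency is **NP**-complete for a regular pattern, for a subsequence, and for a union of a fixed number of regular patterns.

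Their positive and negative results treat the learner differently. The algorithm for finite unions is an Occam fitting, so its hypothesis may be much larger than the target and may grow with the sample. The hardness theorems deny the learner that freedom. This raises the question whether unions of long patterns become learnable once the hypothesis may have many clauses, nested alternatives, or recursion. A basic case is learning by regular expressions.

Angluin[3] proved that finding a minimum consistent regular expression is **NP**-hard. Pitt and Warmuth[18] excluded approximation within any polynomial of the optimum, for automata, regular expressions and linear grammars. Such results do not exclude PAC-learning, because a hypothesis may grow polynomially with $1/\varepsilon$. Alekhnovich et al.[2] overcame this difficulty for DNF formulas, and Chalermsook, Laekhanukit and Nanongkai[11] for deterministic automata. For nondeterministic automata, and hence for regular expressions, the latter authors obtained hardness up to about the square root of the sample size. They noted that this gives no lower bound for PAC-learning.

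Under cryptographic or average-case assumptions, hardness is known for arbitrary hypotheses.[4,8,15] There are barriers to basing results of that generality on **RP** ≠ **NP**.[5]

We settle the case of regular expressions under the assumption **RP** ≠ **NP**, which is also necessary. Under this assumption we obtain the following results.

- Finite unions of regular patterns are not polynomial-time learnable by regular expressions. Hence neither class is properly learnable.
- The same holds when the hypotheses are finite unions of regular EFSs with few predicate symbols, with no restriction on clauses or variables.
- For samples of $M$ examples, no Occam fitting achieves size $poly(n,s)M^\alpha$ with $\alpha<1$ by regular expressions, or with $\alpha<2/3$ by arbitrary context-free grammars.

The obstacle is ambiguity. Cutting and pasting two parses forces an error of only about $1/S$ on a hypothesis of size $S$, and a learner can afford such an error. The errors of different parses cannot simply be added, since they may fall on the same words. We need an error of about $S^{-1/\kappa}$ for an arbitrarily large constant $\kappa$.

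Section 3 supplies the key fact. Suppose that a word consists of sufficiently many independent parts. Then, outside an event of small probability, an accepted word has a part that can be resampled without losing acceptance, with probability about $S^{-1/\kappa}$. In Section 4 the parts are noisy shares of a secret bit, and resampling any one share can change the bit. Section 5 builds such shares from an **NP**-hard problem, in such a way that a solution yields a union of subsequence languages that recovers the bit. Section 6 combines these results.

Several ingredients have earlier sources. The nested intervals in Section 3 follow the log-product decomposition of formulas,[14] which Cseresnyes and Seiwert[12] applied to regular expressions. The noisy shares borrow from lattice encryption[19] and from witness encryption based on coding problems.[9] Formulas were simulated by subsequences in Angluin et al.[4] and by sequence alignment in Abboud et al.[1] We prove the versions that we need.

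## §2 Preliminaries

Throughout, $\Sigma=\{0,1\}$, the empty word is $\lambda$, and logarithms are to base 2.

### 2.1 Patterns, Expressions and Grammars

We write $u\preceq x$ if $u$ is a subsequence of $x$. For $u=a_1\cdots a_j$, let $\pi_u$ be the regular pattern $x_0a_1x_1\cdots a_jx_j$. If variables may be erased, its language is $\{x\mid u\preceq x\}$. We denote by $\mathcal U_m$ the class of unions of at most $m$ such languages, represented by lists of patterns. The class $\mathcal U_m^+$ is defined in the same way with nonerasing substitutions.

Regular expressions are built from symbols, $\lambda$ and $\emptyset$ by binary union, binary concatenation and star. A *grammar* has nonterminals $X_1,\dots,X_P$ and, for each $X_j$, a regular expression $E_j$ over $\Sigma\cup\{X_1,\dots,X_P\}$. The least solution of the equations $X_j=E_j$ assigns a language $L(e)\subseteq\Sigma^*$ to every node $e$ of the syntax trees. The grammar defines $L(E_1)$.

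**Definition 2.1**
A *hypothesis* $H$ is a finite list of grammars, and $L(H)$ is the union of their languages. Its *size* is the total number of syntax tree nodes. Its *width* is the largest number of nonterminals in any one of its grammars.

Membership in $L(H)$ is decidable in polynomial time by context-free parsing.

**Example 2.1**
A regular expression, and therefore a finite union of regular patterns, has width one. A context-free grammar with $P$ nonterminals, or a nondeterministic automaton with $P$ states and one initial state, has width $P$.

A *regular EFS* consists of clauses $p(\pi)\leftarrow p_1(x_1),\dots,p_t(x_t)$, where $\pi$ is a regular pattern and $x_1,\dots,x_t$ are distinct variables of $\pi$. Replace each $x_i$ by a nonterminal for $p_i$, replace the other variables by $\Sigma\Sigma^*$, and take the union over the clauses for $p$. This gives a grammar of linear size whose width is the number of predicate symbols.

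For a word $x$ and an interval $I$ of positions, let $x_I$ be the corresponding subword. A *parse tree* of $x$ is a finite tree whose nodes are labeled by pairs $(e,I)$. The root is labeled by the start expression of a grammar of $H$ and the whole interval. The children of a node $(e,I)$ are as follows.

- If $e$ is a letter or $\lambda$, there are none, and $x_I=e$.
- If $e=f\cup g$, there is one child, $(f,I)$ or $(g,I)$.
- If $e=fg$, there are two children $(f,I')$ and $(g,I'')$, where $I$ is $I'$ followed by $I''$.
- If $e=f^*$, either $I$ is empty and there are none, or there are two children $(f,I')$ and $(e,I'')$ splitting $I$ in the same way.
- If $e$ is an occurrence of $X_j$, there is one child $(E_j,I)$.

A word has a parse tree exactly when it lies in $L(H)$. For every node $(e,I)$ we have $x_I\in L(e)$, and replacing $x_I$ by any word of $L(e)$ gives a word of $L(H)$.

### 2.2 Polynomial-time Learnability

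We use the model of Miyano et al.,[17] except that hypotheses need not belong to the target class. A learner receives $\varepsilon$, $\delta$, a bound $n$ on the length of examples, and a bound $s$ on the length of a name of the target. It draws labeled examples from an arbitrary distribution. With probability at least $1-\delta$ it must output a hypothesis of error less than $\varepsilon$. The learner is *proper* if it outputs a name in the representation of the target class.

For lower bounds we fix $\delta=1/4$. Hypotheses are written as syntax trees, so their size is at most the running time.

### 2.3 Sparse Solutions of Linear Systems

A *label cover* instance is a bipartite multigraph with edge set $E$. Each edge $(u,v)$ carries a map from the labels of $u$ to the labels of $v$. A labeling satisfies the edge if the map sends the label of $u$ to that of $v$. The value of the instance is the largest fraction of edges satisfied by one labeling.

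**Lemma 2.1** (Dinur and Steurer[13])
For every constant $c$, it is **NP**-hard to distinguish value $1$ from value at most $(\log n_0)^{-c}$ for label cover instances of size $n_0$ with at most $n_0$ labels.

The next lemma follows by the method of Arora et al.[7] We include the short argument.

**Lemma 2.2**
Given a system $Aw=b$ over $\mathbb F_2$ with $N$ unknowns and $b\ne0$, and an integer $d\ge1$, it is **NP**-hard to distinguish the following cases.

(YES) Some solution has Hamming weight at most $d$.

(NO) Every solution has Hamming weight greater than $d(\log N)^4$.

**Proof**
Apply Lemma 2.1 with $c=5$ and discard isolated vertices. Introduce an unknown $w_{u,a}$ for every vertex $u$ and label $a$, and require $\sum_a w_{u,a}=1$. For an edge $(u,v)$ with map $f$, require $\sum_{a:f(a)=a'}w_{u,a}=w_{v,a'}$ for every $a'$. Finally, replace each $w_{u,a}$ by $\deg(u)$ copies constrained to be equal, and put $d=2|E|$. A labeling of value 1 gives a solution of weight $d$.

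Conversely, let a solution have weight at most $gd$. The sets $L_u=\{a\mid w_{u,a}=1\}$ are nonempty, and the average of $|L_u|$ over the edges $(u,v)$ is at most $2g$. Every element of $L_v$ has a preimage in $L_u$. Hence labels chosen uniformly from these sets satisfy $(u,v)$ with probability at least $1/|L_u|$. By convexity the value is at least $1/(2g)$. Since $\log N=O(\log n_0)$, this exceeds $(\log n_0)^{-5}$ for $g=(\log N)^4$ and large $n_0$. ■

## §3 Regular Expressions Cannot Verify Checksums

Fix an integer $\kappa\ge1$ and put $q=4^{\kappa^2+1}$. Let $\Omega$ be a finite set, and let $\varphi_i:\Omega\to\Sigma^{n_i}$ be arbitrary maps, with $n_i\ge1$ for $1\le i\le q$. For $z\in\Omega^q$, put

$$\varphi(z)=\varphi_1(z_1)\cdots\varphi_q(z_q).$$

This word has length $n=n_1+\dots+n_q$. The positions occupied by $\varphi_i(z_i)$ form *part* $i$. We write $z[i\leftarrow a]$ for $z$ with its $i$th entry replaced by $a$.

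Let $H$ be a hypothesis of size $S$ and width $P$.

**Definition 3.1**
Let $e$ be a syntax tree node of $H$, let $I$ be a nonempty interval, and let $1\le i\le q$. The triple $(e,I,i)$ is *admissible* in the following two cases, and then it has a *fiber* $F(z)\subseteq\Omega$.

(a) Part $i$ lies in $I$, and some part is disjoint from $I$. Then
$$F(z)=\{a\mid \varphi(z[i\leftarrow a])_I\in L(e)\}.$$

(b) Part $i$ is disjoint from $I$, and some part lies in $I$. Then $F(z)$ is the set of all $a$ such that $x'L(e)x''\subseteq L(H)$, where $x'$ and $x''$ are the portions of $\varphi(z[i\leftarrow a])$ before and after $I$.

There are at most $Sn^3$ admissible triples. Their fibers have two properties, both immediate from the definitions.

(F1) There is an index $h\ne i$, determined by the triple, such that $F(z)$ depends on neither $z_i$ nor $z_h$.

(F2) If $(e,I)$ occurs in a parse tree of $\varphi(z)$, then $z_i\in F(z)$, and $\varphi(z[i\leftarrow a])\in L(H)$ for every $a\in F(z)$.

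Now let $z_1,\dots,z_q$ be independent, with arbitrary distributions $D_1,\dots,D_q$, and let $\eta>0$.

**Definition 3.2**
An admissible triple $(e,I,i)$ is *thin* at $z$ if $z_i\in F(z)$ and $D_i(F(z))<\eta$. The tuple $z$ is *loose* if there is an admissible triple $(e,I,i)$ such that $(e,I)$ occurs in a parse tree of $\varphi(z)$ and $D_i(F(z))\ge\eta$.

**Lemma 3.1**
$$\Pr[\varphi(z)\in L(H)\text{ and }z\text{ is not loose}]\le\min\{\,2S(n^4P\eta)^\kappa,\ Sn^4\eta^2\,\}.$$

The important feature of the first bound is that $S$ is not raised to the power $\kappa$.

**Proof**
Suppose that $\varphi(z)\in L(H)$ and that $z$ is not loose. Fix a parse tree. By (F2), every admissible triple arising from a node of this tree is thin.

Let the *weight* of an interval be the number of parts whose first position it contains. An interval of weight at least 2 contains a whole part. If $I'\subseteq I$ are intervals whose weights differ by at least 3, then one of the at most two components of $I\setminus I'$ has weight at least 2. Hence $I\setminus I'$ contains a whole part.

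Descend from the root, always choosing a child of largest weight. The weight starts at $q$, ends at 1, and decreases by a factor of at most 2 in each step. For $1\le j\le\kappa^2$, let $v_j$ be the first node on this path with weight less than $2\cdot4^j$. Its weight is at least $4^j$. The interval of $v_{\kappa^2}$ meets at most $2\cdot4^{\kappa^2}<q$ parts. Thus this interval, and every interval below it, is disjoint from some part.

We first prove the second bound. Let $(e,I)$ label $v_1$, let part $i$ lie in $I$, and let part $h$ be disjoint from $I$. Both $(e,I,i)$ and $(e,I,h)$ are thin. For fixed $e,I,i,h$, the first of these events has probability at most $\eta$ and does not depend on $z_h$. Given all entries other than $z_h$, the second has probability at most $\eta$. There are at most $Sn^4$ choices of $e,I,i,h$, which gives the bound $Sn^4\eta^2$.

For the first bound, call a set of syntax tree nodes a *chain* if their languages are totally ordered by inclusion.

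**Claim 1**
There is a family of at most $2S(nP)^\kappa$ sequences $(C_1,\dots,C_\kappa)$ of chains, depending only on $H$, $n$ and $\kappa$, with the following property. Every path as above contains nodes $(e_1,I_1),\dots,(e_\kappa,I_\kappa)$ such that

(1) $I_1\subseteq\dots\subseteq I_\kappa$, and $I_\kappa$ is disjoint from some part;

(2) each $I_j\setminus I_{j-1}$ contains a whole part, where $I_0=\emptyset$;

(3) for some sequence in the family, $e_j\in C_j$ for all $j$.

**Proof**
For $1\le g\le\kappa$, let *segment* $g$ be the portion of the path from $v_{g\kappa}$ down to $v_{(g-1)\kappa+1}$, including both ends. Call a parse node *principal* if its expression is the root of one of the right-hand sides $E_j$.

Suppose first that every segment contains a principal node, and select one from each. The node from segment $g$ has weight less than $2\cdot4^{g\kappa}$, and the node from segment $g+1$ has weight at least $4^{g\kappa+1}$. So (1) and (2) hold. Take singleton chains. The selected expressions belong to one grammar, so at most $SP^\kappa$ sequences are needed.

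Otherwise, some segment has no principal node. Select its $\kappa$ nodes $v_j$. Again (1) and (2) hold. As we ascend this segment, the expression either moves to its parent in the syntax tree or stays at the same star node. Thus all the $e_j$ are ancestors of $e_1$, counting $e_1$ itself.

Call the step from a syntax tree node $f$ to its parent $f'$ *strict* if $L(f)\not\subseteq L(f')$. A strict step is possible only if $f'$ is a concatenation whose other operand does not generate $\lambda$. The interval in the parse tree therefore grows at each strict step, and fewer than $n$ strict steps separate $e_1$ from $e_\kappa$.

For any node $f$ and any $c\ge0$, the ancestors of $f$ reached by exactly $c$ strict steps form a chain $C(f,c)$. We have $e_j\in C(e_1,c_j)$ for some $0\le c_j<n$. This case needs at most $Sn^\kappa$ sequences. ■

Now fix a sequence of chains from the family, intervals satisfying (1) and (2), and indices $i_j$ such that part $i_j$ lies in $I_j\setminus I_{j-1}$. There are at most $2S(n^4P)^\kappa$ such choices. Let $B_j$ be the event that $(e,I_j,i_j)$ is thin for some $e\in C_j$.

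**Claim 2**
$\Pr[B_1\cap\dots\cap B_\kappa]\le\eta^\kappa$.

**Proof**
Condition on all entries other than $z_{i_j}$. This determines $B_1,\dots,B_{j-1}$, because those events depend only on parts meeting $I_{j-1}$. It also determines the fibers of $(e,I_j,i_j)$ for $e\in C_j$, and these fibers are totally ordered by inclusion. The event $B_j$ requires $z_{i_j}$ to lie in the largest of them that has measure less than $\eta$. Its conditional probability is therefore at most $\eta$, and the claim follows by induction on $j$. ■

By Claim 1, if $\varphi(z)$ is accepted and $z$ is not loose, then $B_1\cap\dots\cap B_\kappa$ holds for one of the choices. The union bound completes the proof. ■

**Remark 3.1**
The dependence on the width cannot be removed. Let the $z_i$ be uniform residues modulo $B$, written in binary. An automaton with $O(nB)$ states checks that $z_1+\dots+z_q\equiv0$. It accepts with probability $1/B$, and no tuple is loose when $\eta>1/B$.

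## §4 Noisy Shares Hide a Bit from Grammars

Let $\Omega$ now be a finite abelian group, let $D$ be a distribution on $\Omega$, and let $\tau\in\Omega$.

**Definition 4.1**
The pair $(D,\tau)$ is *$\beta$-hiding* if $|\mathrm E_{\xi\sim D}\,\chi(\xi)|\le\beta$ for every character $\chi$ of $\Omega$ with $\chi(\tau)\ne1$.

**Definition 4.2**
A *sharing* of a bit $\sigma$ is the following random tuple $z$. Choose $y\in\Omega^q$ uniformly subject to $y_1+\dots+y_q=\sigma\tau$. Choose $\xi_1,\dots,\xi_q$ independently from $D$, and put $z_i=y_i+\xi_i$. We write $\mu_\sigma(H)$ for the probability that $\varphi(z)\in L(H)$.

The two sharings may be statistically far apart. Nevertheless, a hypothesis that accepts most sharings of 1 must accept a noticeable fraction of the sharings of 0.

**Theorem 4.1**
Let $H$ have size $S$ and width $P$, and let $(D,\tau)$ be $\beta$-hiding with $\beta\le1/(16Sn^4)$. Put

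$$\eta=\max\left\{\frac1{n^4P(8S)^{1/\kappa}},\ \frac1{2n^2\sqrt S}\right\}.$$

If $\mu_1(H)\ge3/4$, then $\mu_0(H)\ge\eta/(8q)$.

**Proof**
For $F\subseteq\Omega$ and $a\in\Omega$, let $\psi_F(a)=\Pr_{\xi\sim D}[a+\xi\in F]$. Expand the indicator of $F$ as $\sum_\chi c_\chi\chi$, so that $\sum_\chi|c_\chi|^2\le1$. Then

$$\psi_F(a)-\psi_F(a-\tau)=\sum_\chi c_\chi\,\mathrm E[\chi(\xi)]\,\bigl(1-\overline{\chi(\tau)}\bigr)\,\chi(a).$$

For uniform $a$, Parseval's identity bounds the mean square of this difference by $4\beta^2$. Hence

$$\Pr_a\bigl[\,|\psi_F(a)-\psi_F(a-\tau)|>\eta/2\,\bigr]\le16\beta^2/\eta^2.\tag{1}$$

Take a sharing $z$ of 1, together with its tuple $y$. Conditional on $y$, the entries $z_i$ are independent, and their distributions satisfy $D_i(F)=\psi_F(y_i)$. We define looseness with respect to these conditional distributions. By the choice of $\eta$, one of the two bounds in Lemma 3.1 equals $1/4$. Averaging over $y$, we find that $z$ is loose with probability at least $1/2$.

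Next fix an admissible triple $(e,I,i)$, and take $h$ as in (F1). Any $q-1$ entries of $y$ are independent and uniform. Thus $y_i$ is uniform and independent of $(z_j)_{j\ne i,h}$, which determines the fiber $F(z)$. So (1) applies with $F=F(z)$ and $a=y_i$. The probability that the event in (1) occurs for some admissible triple is at most

$$Sn^3\cdot16\beta^2/\eta^2\le64S^2n^7\beta^2\le1/4.$$

For $1\le i\le q$, define

$$R_i=\Pr_{\xi'\sim D}\bigl[\varphi(z[i\leftarrow y_i-\tau+\xi'])\in L(H)\bigr],$$

which is a function of $y$ and $z$. With probability at least $1/4$, the tuple $z$ is loose and the event in (1) occurs for no triple. The triple witnessing looseness then satisfies $\psi_{F(z)}(y_i-\tau)\ge\eta/2$, and (F2) gives $R_i\ge\eta/2$. Therefore

$$\mathrm E[R_1+\dots+R_q]\ge\eta/8.$$

For each fixed $i$, subtracting $\tau$ from $y_i$ and drawing fresh noise in that entry turns a sharing of 1 into a sharing of 0. Hence $\mathrm E[R_i]=\mu_0(H)$, and the theorem follows. ■

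## §5 Subsequences Recover the Bit from a Sparse Solution

Let $(A,b,d)$ be an instance of the problem in Lemma 2.2. We regard $q$ as a constant and $N$ as large.

Let $p$ be the power of two with $\log N\le p<2\log N$. For large $N$ it is divisible by $4q$. Let $\rho$ be the power of $1/2$ with $1/(4d)<\rho\le1/(2d)$. Put $\Omega=\mathbb Z_p^N$. Multiplication by $p/2$ embeds $\mathbb F_2^N$ as a subgroup of $\Omega$.

Fix a binary vector $r_0$ with $\langle r_0,b\rangle=1$, and define

$$\tau=\tfrac p2A^{\mathsf T}r_0,\qquad \xi=\tfrac p2A^{\mathsf T}r+\zeta.$$

Here $r$ is uniform among the binary vectors with $\langle r,b\rangle=0$. Independently, each coordinate of $\zeta$ is 1 with probability $\rho$ and 0 otherwise. Let $D$ be the distribution of $\xi$. Sharings of either bit can be sampled exactly in polynomial time, without knowing a sparse solution.

Divide $\mathbb Z_p=\{0,\dots,p-1\}$ into $4q$ consecutive arcs of length $p/(4q)$. For $w\in\{0,1\}^N$ and $a\in\Omega$, let $\alpha_w(a)$ be the least element of the arc containing $\langle w,a\rangle\bmod p$. Let $\mathcal T$ be the set of all $q$-tuples of such least elements whose sum modulo $p$ lies strictly between $p/4$ and $3p/4$. Then $|\mathcal T|\le(4q)^q$.

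**Lemma 5.1**
(1) In the NO case, $(D,\tau)$ is $\beta$-hiding with $\beta=\exp(-(\log N)^2/4)$.

(2) In the YES case, let $w$ be a solution of weight at most $d$, and let $z$ be a sharing of $\sigma$. Except with probability $N^{-\omega(1)}$,
$$(\alpha_w(z_1),\dots,\alpha_w(z_q))\in\mathcal T\iff\sigma=1.$$

**Proof**
(1) The characters are $\chi_w(a)=\exp(2\pi\mathrm i\langle w,a\rangle/p)$ for $w\in\mathbb Z_p^N$. Let $\bar w=w\bmod2$. The factor of $\mathrm E\chi_w(\xi)$ contributed by $r$ is $\mathrm E(-1)^{\langle r,A\bar w\rangle}$, which vanishes unless $A\bar w\in\{0,b\}$. If $A\bar w=0$, then $\chi_w(\tau)=1$. So only the case $A\bar w=b$ remains, and then $w$ has more than $d(\log N)^4$ odd coordinates.

For each odd coordinate $w_j$,

$$|\mathrm E\exp(2\pi\mathrm i\,w_j\zeta_j/p)|^2=1-4\rho(1-\rho)\sin^2(\pi w_j/p)\le1-8\rho/p^2.$$

Consequently,

$$|\mathrm E\chi_w(\xi)|\le\exp(-4\rho d(\log N)^4/p^2)\le\exp(-(\log N)^2/4).$$

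(2) Since $Aw=b$, we have

$$\sum_i\langle w,z_i\rangle\equiv\sigma p/2+\nu\pmod p,$$

where $\nu$ is a sum of at most $qd$ independent bits, each equal to 1 with probability $\rho$. Thus

$$\Pr[\nu\ge p/4]\le\binom{qd}{p/4}\rho^{p/4}\le\frac{q^{p/4}}{(p/4)!}=N^{-\omega(1)}.$$

Rounding the $q$ summands down to the least elements of their arcs decreases the sum by less than $p/4$. If $\nu<p/4$, the rounded sum is therefore at distance less than $p/4$ from $\sigma p/2$ modulo $p$. ■

It remains to test $\alpha_w(a)=\alpha$ by a subsequence. The subsequence may depend on $(w,\alpha)$, while the text must depend only on $a$.

**Lemma 5.2**
Let $\Phi(Y,Z)$ be a formula of depth at most $h$, with binary AND and OR gates and literals at the leaves. There are binary words $u(Y)$ and $v(Z)$ of length at most $2\cdot8^h$ such that

$$u(Y)\preceq v(Z)\iff\Phi(Y,Z).$$

The word $u(Y)$ begins and ends with 1. The word $v(Z)$ is nonempty, its length does not depend on $Z$, and it is computable in time polynomial in $8^h$ and the input length.

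**Proof**
For a literal in $Z$, take $u=1$ and let $v$ be the value of the literal. For a literal in $Y$, take $v=1$, and take $u=1$ or $u=11$ according as the literal is true or false.

For a gate, let $(u_1,v_1)$ and $(u_2,v_2)$ be the words for its two inputs. Put $\ell=2\cdot8^{h-1}$ and $\#=0^{\ell+1}$. Define

$$u=u_1\#u_2,\qquad v=\begin{cases}v_1\#v_2&\text{for AND},\\ v_1\#(01)^\ell\#v_2&\text{for OR}.\end{cases}$$

The lengths are at most $6\ell+2\le8\ell$.

Call $v_1$, $v_2$ and, if present, $(01)^\ell$ the *blocks* of $v$. Every 1 of $v$ lies in a block, and each block has at most $\ell$ zeros. Hence any embedding of $u$ sends the last letter of $u_1$ and the first letter of $u_2$ to different blocks. For AND this forces $u_1\preceq v_1$ and $u_2\preceq v_2$. For OR it forces at least one of these relations.

The converse is clear for AND. For OR it holds because every binary word of length at most $\ell$ is a subsequence of $(01)^\ell$. ■

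**Lemma 5.3**
Let $m=(4q)^q$. There are polynomial-time computable maps $\varphi_i:\Omega\to\Sigma^{n_i}$, with $N\le n\le N^{O(1)}$, having the following property. In the YES case there is a language $K\in\mathcal U_m$, with a name of length at most $n^2$, such that a sharing $z$ of $\sigma$ satisfies

$$\varphi(z)\in K\iff\sigma=1$$

except with probability $N^{-\omega(1)}$. The same statement holds for $\mathcal U_m^+$.

**Proof**
The test $\alpha_w(a)=\alpha$ adds $N$ numbers modulo a power of two and inspects the leading bits of the result. Carry-save addition gives a formula for it of depth $O(\log N)$, constructible in polynomial time. Apply Lemma 5.2 with $Y=(w,\alpha)$, $Z=a$, and a depth bound $h$ with $\log N\le h=O(\log N)$. Put $\ell=2\cdot8^h$ and $\#=0^{\ell+1}$, and define

$$\varphi(z)=v(z_1)\#v(z_2)\#\cdots\#v(z_q).$$

Each separator is counted with the part before it.

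Let $w$ be a solution of weight at most $d$. For $(\alpha_1,\dots,\alpha_q)\in\mathcal T$, consider the word

$$u(w,\alpha_1)\#u(w,\alpha_2)\#\cdots\#u(w,\alpha_q).$$

As in Lemma 5.2, an embedding of this word into $\varphi(z)$ must move to a later block at every separator. Both words have $q$ blocks. So an embedding exists exactly when $u(w,\alpha_i)\preceq v(z_i)$ for every $i$, that is, when $\alpha_w(z_i)=\alpha_i$ for every $i$.

Let $K$ be the union of the subsequence languages of these words. It consists of at most $m$ patterns of length $O(n)$, so its name has length at most $n^2$ for large $N$. Lemma 5.1 (2) gives the required property.

For $\mathcal U_m^+$, double every letter of $\varphi(z)$ and add a 0 at each end. A nonerasing match of $\pi_u$ cannot place a constant at either end, nor place constants on both letters of a doubled pair. Conversely, it can use the first letter of any selection of pairs. Thus the new word matches $\pi_u$ exactly when $u\preceq\varphi(z)$. The new word is again a concatenation of $q$ parts of fixed lengths, the $i$th depending only on $z_i$. ■

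## §6 Regular Expressions Are Hard to Learn

**Theorem 6.1**
For every $c\ge1$ and $0\le\gamma<1$ there is a constant $m$ with the following property. Unless **RP** = **NP**, no randomized algorithm learns $\mathcal U_m$ in time $(ns/\varepsilon)^c$ by hypotheses each of which satisfies one of the following conditions.

(a) Its width is at most $(ns)^c\varepsilon^{-\gamma}$.

(b) Its size is at most $(ns)^c\varepsilon^{-2\gamma}$.

The same holds for $\mathcal U_m^+$.

**Proof**
Choose integers

$$\kappa\ge\frac{4c}{1-\gamma},\qquad a\ge\frac{6c+12}{1-\gamma},$$

and put $q=4^{\kappa^2+1}$ and $m=(4q)^q$. Suppose that a learner $\mathcal A$ as in the statement exists. We solve the problem of Lemma 2.2, treating instances with small $N$ by exhaustive search.

Construct $D$, $\tau$ and $\varphi$ as in Section 5. To generate an example, choose a uniform bit $\sigma$ and a sharing $z$ of it, and output $\langle\varphi(z),\sigma\rangle$. Run $\mathcal A$ on such examples with length parameter $n$, with $s=n^2$, and with $\varepsilon=n^{-a}$. Answer NO if it exceeds its time bound or fails to output a hypothesis $H$ satisfying (a) or (b). Otherwise, test $H$ on $n/\varepsilon$ fresh examples, and answer YES if it misclassifies at most $3n$ of them. The procedure runs in polynomial time.

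Consider the YES case. By Lemma 5.3, each generated label agrees with a fixed target $K$ except with probability $N^{-\omega(1)}$. The learner draws polynomially many examples. Hence, with probability $1-o(1)$, its run coincides with the run on the same words labeled by $K$. With probability at least $3/4-o(1)$ it therefore returns a hypothesis whose error on the generated examples is at most

$$\varepsilon+N^{-\omega(1)}\le2\varepsilon.$$

By the Chernoff bound, such a hypothesis passes the test with probability $1-o(1)$.

Consider the NO case, and let $H$ be any hypothesis that reaches the test. Its size satisfies $S\le n^{c(3+a)}\le n^{2ca}$, which is polynomial in $N$. By Lemma 5.1 (1), the condition on $\beta$ in Theorem 4.1 holds for large $N$. Under (a), the quantity $\eta$ in that theorem satisfies

$$\eta\ge\tfrac18\,n^{-4-3c-\gamma a-2ca/\kappa}\ge\tfrac18\,n^{-4-3c-a+(1-\gamma)a/2}\ge\tfrac18\,n^2\varepsilon.$$

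Under (b), it satisfies

$$\eta\ge\tfrac12\,n^{-2-3c/2-\gamma a}\ge\tfrac18\,n^2\varepsilon.$$

If $\mu_1(H)<3/4$, the error of $H$ exceeds $1/8$. Otherwise, by Theorem 4.1, its error is at least $\mu_0(H)/2\ge n^2\varepsilon/(128q)$. For large $N$ both bounds exceed $4\varepsilon$, so $H$ passes the test with probability $o(1)$.

Thus **NP** ⊆ **BPP**, which implies **RP** = **NP**.[16] ■

**Theorem 6.2**
Each of the following classes over $\{0,1\}$ is properly polynomial-time learnable if and only if **RP** = **NP**.

(1) Regular expressions.

(2) Finite unions of regular patterns, with erasing or with nonerasing substitutions.

(3) Regular EFSs with at most $P$ predicate symbols, for any fixed $P\ge1$.

(4) Finite unions of the languages in (3), represented by lists of EFSs.

**Proof**
Each class contains $\mathcal U_m$ for all $m$, or $\mathcal U_m^+$ for all $m$, with a polynomial increase in the length of names that does not depend on $m$. By Example 2.1, its names translate in polynomial time into hypotheses of constant width. A proper learner therefore satisfies Theorem 6.1 (a) with $\gamma=0$ and one constant $c$ for all $m$. Hence **RP** = **NP**.

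Conversely, membership is decidable in polynomial time for each representation. If **RP** = **NP**, a consistent name of length at most $s$ can be found in randomized polynomial time. Occam's razor[10] then gives a proper learner. ■

**Theorem 6.3**
Consider samples of $M$ examples of length at most $n$ that are consistent with a finite union of subsequence languages having a name of length at most $s$. Unless **RP** = **NP**, no randomized polynomial-time algorithm finds, for every such sample and with probability at least $2/3$,

(1) a consistent regular expression of size at most $poly(n,s)M^\alpha$, for a constant $\alpha<1$; or

(2) a consistent context-free grammar of size at most $poly(n,s)M^\alpha$, for a constant $\alpha<2/3$.

Here the size of a context-free grammar is the total length of its productions. In particular, the minimum consistent context-free grammar cannot be approximated within any polynomial of its size.

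**Proof**
Suppose that such an algorithm exists. Repetition makes its failure probability arbitrarily small. Fix $\alpha'$ with $\alpha<\alpha'<1$, and in case (2) take $\alpha'<2/3$. Run the algorithm on

$$M=\left\lceil(ns)^{c'}\varepsilon^{-1/(1-\alpha')}\right\rceil$$

random examples, and let $S=poly(n,s)M^\alpha$ be its size bound. There are $2^{O(S\log S)}$ hypotheses of size at most $S$. A hypothesis of error at least $\varepsilon$ is consistent with probability at most $e^{-\varepsilon M}$. For a sufficiently large constant $c'$, the quantity $\varepsilon M$ exceeds a large multiple of $S\log S$. So the union bound shows that we have a polynomial-time learner.

In case (1) its hypotheses have width one. In case (2) they have size $poly(n,s)\,\varepsilon^{-\alpha/(1-\alpha')}$, and $\alpha/(1-\alpha')<2$. Theorem 6.1 applies in both cases. The last assertion follows because the sample has a consistent grammar of size $O(s)$. ■

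## §7 Conclusion

We showed that regular expressions are properly polynomial-time learnable exactly when **RP** = **NP**. The hardness already appears for unions of constantly many subsequence patterns, where the constant depends on the exponents in the learner's time and width bounds. Thus the bound on variable occurrences in the finite union theorem of Miyano et al.[17] cannot be dropped even for unit clauses with regular heads. Allowing polynomially many clauses, nested alternatives, and recursion through a bounded number of predicate symbols does not change this.

We did not settle the case of nondeterministic automata or context-free grammars of unrestricted width. For these, Theorem 6.3 excludes only exponents below $2/3$, so the problem of Chalermsook et al.[11] on nondeterministic automata remains open. Remark 3.1 shows where our proof stops: an automaton with many states can verify a checksum. Our results also do not decide, from **RP** ≠ **NP** alone, the question of Miyano et al. about Occam fittings for general hereditary EFSs with unboundedly many clauses. Finally, the reduction uses inverse-polynomial accuracy and more than one target pattern. It is open whether regular expressions remain **NP**-hard to learn at constant accuracy, or when the target is a single regular pattern.
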